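# Worst-Case Cost of Not Arbitrarily Splitting in Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the largest utility loss caused by requiring traffic split ratios to be multiples of $1/p$. For linear utility, we find the worst case exactly, given the numbers of links and of paths per user. For logarithmic utility, with at most $N$ users, at most $L$ links and no limit on the number of paths, we show that the worst case lies below the bound of Bi and Tang by $\Theta\big(\min\{N,\lceil L/\sqrt p\rceil\}/(p+L/N)\big)$, with absolute constants. When $N\ge L\ge\sqrt p$, it is therefore $L/p-\Theta(L/p^{3/2})$. If all but $L_0$ links carry a single-link user and each user has at most $K$ paths, we bound the logarithmic loss by $2L_0\log(1+(K-1)/p)+16L/p^2$. For $L_0=0$, the loss thus falls from order $L/p$ to order $L/p^2$, and this order is optimal.**

## I. Introduction

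Multipath routing reaches its best performance when users can divide their traffic in any proportion. A router, however, divides traffic into a limited number $p$ of equal shares. The case $p=1$ is single-path routing, and unrestricted splitting is recovered as $p$ grows. To choose $p$, an operator needs to know how much utility a given value can cost.

Wang, Tan, Xu and Tang [1] estimated this cost for single-path routing, and Bi and Tang [2] obtained bounds for that case from a refined Shapley–Folkman lemma. For general $p$, the closest work, and the best utility bounds we know of, are those of Bi and Tang [3]. They take a multipath optimum with at most $N+L$ active paths, round each user separately, and compute the largest loss of one user exactly. Flows made of equal shares also appear in the study of $k$-splittable flows [4]. More recently, Wang and Tan [5] gave tail bounds on link loads when the split ratios of fixed demands are rounded at random.

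The analysis in [3] is exact for one rate vector, but it leaves open how much a whole network can lose. We address two questions.

The first is the size of the worst-case loss (Section III). For linear utility, a short argument gives the exact answer (Theorem 3). For logarithmic utility, we show that the users cannot all suffer their individual worst cases together. This lowers the bound of [3] for all $N$, $L$ and $p$ when the number of paths is unrestricted, and examples show that the reduction has the right order (Theorem 8).

The second question is when the loss has smaller order than $1/p$ (Section IV). For logarithmic utility and a bounded number of paths per user, we show that only links without a single-link user contribute at first order (Theorem 9).

## II. Model and Notation

We use the model of [3]. There are $L$ links with capacities $c_l>0$, and $N$ users. User $i$ has $K^i$ paths, given by the nonzero columns of a 0–1 matrix $R^i$, and a rate vector $x^i$. Parallel links are allowed. The multipath problem is

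$$
\max\ \sum_{i=1}^N U(\|x^i\|_1)\qquad \text{s.t.}\quad \sum_{i=1}^N R^ix^i\le c,\quad x^i\ge0, \tag{1}
$$

where $U(s)=s$ or $U(s)=\log s$. The granular problem further requires $x^i\in\mathcal S_{K^i}$, where

$$
\mathcal S_K=\Big\{\lambda\alpha\ \Big|\ \lambda\ge0,\ \alpha\in\mathbb Z_{\ge0}^K,\ \sum_k\alpha_k=p\Big\}.
$$

The two optimal values are $\mathrm{opt}_M$ and $\mathrm{opt}_G$, and their difference is the *performance gap*.

We number the paths of all users together. Path $k$ belongs to user $i(k)$, and $k\sim l$ means that it passes through link $l$. A path with rate $x_k$ *holds* $\lfloor x_k/\lambda\rfloor$ *chunks* of size $\lambda$. If the paths of a user hold at least $p$ such chunks in total, the user can attain granular throughput $p\lambda$ without raising any rate.

Let $\phi_K(x)=\|x\|_1-\max\{\|y\|_1\mid y\in\mathcal S_K,\ y\le x\}$. This function is continuous, and [3, Theorem 6] states that

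$$
\rho_K:=\max_{x\in[0,1]^K}\phi_K(x)=\max_{\Gamma=p,\dots,p+K-1}\frac{\Gamma-p}{\lceil\Gamma/K\rceil}. \tag{2}
$$

With $\rho_0=0$, the bound of [3] for linear utility and $\|c\|_\infty\le1$ is

$$
\max\Big\{\sum_{i=1}^N\rho_{k_i}\ \Big|\ \sum_i k_i\le N+L,\ k_i\in\{0,\dots,K^i\}\Big\}. \tag{3}
$$

For logarithmic utility, with no limit on the $K^i$, their bound is

$$
\Delta=\max\Big\{\sum_{i=1}^N\log\Big(1+\frac{d_i}{p}\Big)\ \Big|\ \sum_i d_i\le L,\ d_i\in\mathbb Z_{\ge0}\Big\}. \tag{4}
$$

Always $\Delta\le L/p$, and $\Delta=L\log(1+1/p)$ when $N\ge L$.

Let $G(N,L,p)$ be the supremum of the gap for logarithmic utility over networks with at most $N$ users and at most $L$ links. The first question of Section I asks for the correct replacement of (3) and for the size of $\Delta-G(N,L,p)$.

## III. Bounding the Performance Gap

### A. Optimal Vertex Solutions and Their Rounding

We begin with two standard facts. The first is a variant of the $N+L$ property used in [1], [3].

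*Lemma 1:* Problem (1) has an optimal solution with at most $L$ active paths for linear utility, and one with at most $N+L-1$ active paths for logarithmic utility.

*Proof:* For linear utility, (1) is a linear program with $L$ constraints, so a basic optimal solution suffices. For logarithmic utility, let $r_i>0$ be the optimal throughputs. Maximize $t$ subject to $\|x^i\|_1=tr_i$, $\sum_iR^ix^i+s=c$ and $x,s,t\ge0$. The optimum is $t=1$. A basic optimal solution has at most $N+L$ positive variables, one of which is $t$. ■

The second is Jefferson's method of apportionment [6]. It also yields the bound in [3, Theorem 2].

*Lemma 2:* Every positive vector $x$ can be written as $x_k=\lambda(\alpha_k+f_k)$, where $\lambda>0$, the $\alpha_k$ are nonnegative integers with sum $p$, all $f_k\in[0,1]$, and some $f_k=0$.

*Proof:* Take the largest $\lambda$ with $\sum_k\lfloor x_k/\lambda\rfloor\ge p$. By maximality, $\sum_k(\lceil x_k/\lambda\rceil-1)\le p-1$. Choose integers $\alpha_k$ between $\lceil x_k/\lambda\rceil-1$ and $\lfloor x_k/\lambda\rfloor$ with sum $p$. At least one exceeds its lower limit, and for that index $f_k=0$. ■

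Thus a user with $d+1$ active paths loses at most $\log(1+d/p)$ in logarithmic utility. Equality holds for a lone user on $d+1$ parallel links with capacities $(p,1,\dots,1)$, because these links hold at most $p-1$ chunks of any size greater than 1.

### B. The Exact Gap for Linear Utility

*Theorem 3:* Consider networks with at most $L$ links, capacities at most 1, and at most $N$ users, where user $i$ has at most $K^i$ paths. The supremum of the gap for linear utility is

$$
\max\Big\{\sum_{i=1}^N\rho_{k_i}\ \Big|\ \sum_i k_i\le L,\ k_i\in\{0,\dots,K^i\}\Big\}. \tag{5}
$$

If all $K^i\le K$, this value is at most $L\rho_K/K$.

*Proof:* Take the solution of Lemma 1, and let user $i$ have $k_i$ active paths. Then $\sum_ik_i\le L$, and rounding costs user $i$ at most $\rho_{k_i}$.

Conversely, fix feasible $k_i$ and omit the users with $k_i=0$. Give each other user $k_i$ private parallel links with capacity vector $c^i\in(0,1]^{k_i}$. The gap is $\sum_i\phi_{k_i}(c^i)$, whose supremum is $\sum_i\rho_{k_i}$ by continuity.

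Finally, maximizing in (2) over $\Gamma\le mK$ for each integer $m\ge1$ gives

$$
\frac{\rho_K}{K}=\max_{m\ge1}\min\Big\{1-\frac p{mK},\ \frac{1-1/K}{m}\Big\}.
$$

This is nondecreasing in $K$, so $\rho_{k_i}\le k_i\rho_K/K$. ■

For example, let all $K^i=K\ge2$, let $N\ge L$, and let $K$ divide $N$ and $L$. Then (5) equals $L\rho_K/K$, while (3) is larger by the factor $1+N/L$.

### C. The Saving for Logarithmic Utility

With logarithmic utility, an optimum may need more than $L$ paths, so a different argument is required. Throughout Sections III-C and III-D, put

$$
\kappa=\lceil L/N\rceil,\qquad P=p+\kappa,\qquad H=\kappa+\sqrt p,\qquad h=2^{-17}.
$$

Note that $2\le H\le P\le H^2$.

Fix a network with at most $N$ users and at most $L$ links. Define its *saving* by

$$
S=P\big(\Delta-(\mathrm{opt}_M-\mathrm{opt}_G)\big).
$$

Our aim is to show that $S$ is at least a constant times $L/H$. The proof has three steps.

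1) Show that if $S$ is small, then rounding each user separately wastes almost a whole chunk on most paths.
2) Show that adding a little rate to such paths increases the chunk size.
3) Find room for that rate, either in capacity wasted by other paths or by trading throughput among users.

Take the solution $x$ of Lemma 1 and discard its inactive paths. Let user $i$ have $d_i+1$ paths, so that $D:=\sum_id_i\le L-1$. Apply Lemma 2 to each user. Let $\lambda_i$ be its chunk size, and abbreviate $\lambda_{i(k)}$ to $\lambda_k$. The rounded solution has utility $U_0=\sum_i\log(p\lambda_i)$.

For each user, designate one path with $f_k=0$ as its *anchor*. The other $d_i$ paths are *side paths*. Write

$$
u_k=x_k/\lambda_k,\qquad \beta_k=\alpha_k+1,\qquad \varepsilon_k=1-f_k=\beta_k-u_k .
$$

A side path is *full* if $\varepsilon_k\le1/16$ and $d_{i(k)}\le2P$. It is *regular* if $\varepsilon_k\le h/\sqrt P$ and $d_{i(k)}\le2H$. Regular paths are full.

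*Lemma 4:* We have $S\ge1$ and $S\ge P(\mathrm{opt}_G-U_0)$. There are at least $L-28S$ full paths and at least $L-2HS/h$ regular paths.

*Proof:* Let $y=\log(P/(P-1))\ge1/P$ and $\psi(d)=\log(1+d/p)-yd$. Over the nonnegative integers, $\psi$ is largest at $\kappa-1$ and $\kappa$. Hence $\Delta=yL+N\psi(\kappa)$ and $\psi(\kappa)\ge0$.

Let $w_i\le d_i$ be the sum of $f_k$ over the paths of user $i$. Since $\mathrm{opt}_M-U_0=\sum_i\log(1+w_i/p)$,

$$
\Delta-(\mathrm{opt}_M-U_0)\ge y(L-D)+\sum_iE_i,\qquad E_i=\psi(\kappa)-\psi(d_i)+\log\frac{p+d_i}{p+w_i}.
$$

If $d_i\le\kappa$, then $E_i\ge(d_i-w_i)/(p+d_i)\ge(d_i-w_i)/P$. If $d_i>\kappa$, then

$$
E_i=y(d_i-\kappa)-\log\frac{p+w_i}{P}\ge\frac{d_i-w_i}{P}.
$$

If moreover $d_i\ge2\kappa$, then with $s=(d_i-\kappa)/P$,

$$
E_i\ge s-\log(1+s)\ge\frac{s^2}{2(1+s)}\ge\frac{d_i^2}{8P(p+d_i)}.
$$

All $E_i$ are nonnegative, so $S\ge P(\mathrm{opt}_G-U_0)$. Since $\mathrm{opt}_G\ge U_0$, we also obtain

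$$
S\ge L-D+\sum_{k\text{ side}}\varepsilon_k\ge1,\qquad S\ge\sum_{i:\,d_i\ge2\kappa}\frac{d_i^2}{8(p+d_i)}. \tag{6}
$$

By the first inequality, for $0<\eta\le1$ at least $L-S/\eta$ side paths have $\varepsilon_k\le\eta$.

Now use the second inequality. If $d_i>2P$, then $d_i/(p+d_i)\ge2/3$, so such users own at most $12S$ side paths. If $d_i>2H$, then $d_i/(p+d_i)\ge2/(H+2)\ge1/H$, so such users own at most $8HS$ side paths. Taking $\eta=1/16$ and $\eta=h/\sqrt P$ gives the two counts. ■

For a full path $k$ and a real number $m\ge0$, define

$$
\tau_k(m)=\varepsilon_k+h\min\{1,\ m\beta_k/P\}\le1/8 .
$$

Adding $\tau_k(m)$ chunks to path $k$ completes its last chunk and leaves a small margin. The next lemma converts these margins into utility.

*Lemma 5:* Let $t_i>0$. Let $v_k\ge-1/2$ on full paths and $v_k=0$ on all other paths. Suppose that the rates $x_k'=t_{i(k)}\lambda_k(u_k+v_k)$ satisfy the capacity constraints, and that each user $i$ has $j_i$ full paths with $v_k\ge\tau_k(j_i)$. Then

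$$
2S\ge P\sum_i\log t_i+\frac h{12}\sum_ij_i .
$$

*Proof:* We have $u_k+v_k\ge\alpha_k$ on all paths and $u_k+v_k\ge\alpha_k+1/4$ on full paths. So user $i$ can always use chunk size $t_i\lambda_i$.

Let $b_i$ count its side paths that are not full, and suppose that $j=j_i>4b_i$. The user then has a full path, so $j\le d_i\le2P$. Put $\delta=hj/(6P)\le1$. We count the chunks of size $(1+\delta)t_i\lambda_i$ held by $x'$.

- The $\beta_k$ of the side paths sum to at most $p+d_i\le3P$. Hence at least $j/2$ of the $j$ given paths have $\beta_k\le6P/j$. For these, $\delta\beta_k\le h\min\{1,j\beta_k/P\}$, so $u_k+v_k\ge(1+\delta)\beta_k$. Each holds at least $\alpha_k+1$ chunks.
- Every path holds more than $\alpha_k-\delta\alpha_k-1$ chunks. We use this for the anchor and for the $b_i$ side paths that are not full.
- Every remaining path is full and holds at least $\alpha_k-5\delta\alpha_k$ chunks. Indeed, it holds at least $\alpha_k$ if $\delta\alpha_k\le1/4$, and otherwise the preceding estimate suffices.

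The total exceeds $p+j/2-5\delta p-b_i-1$. Since $5\delta p\le j/4$ and $b_i<j/4$, the total is at least $p$.

As $\log(1+\delta)\ge\delta/2$, in all cases user $i$ attains utility at least

$$
\log(p\lambda_i)+\log t_i+\frac{h(j_i-4b_i)}{12P}.
$$

Lemma 4 gives $\sum_ib_i\le28S$ and $S\ge P(\mathrm{opt}_G-U_0)$. Summing over users and using $112h/12\le1$ proves the claim. ■

### D. Bounding the Gap for Logarithmic Utility

For a regular path, write $\tau_k=\tau_k(\sqrt P)$. Since $u_k\ge15\beta_k/16$,

$$
\tau_k\le2h,\qquad \lambda_k\tau_k\le 3hx_k/\sqrt P. \tag{7}
$$

Let $n_i\le2P$ be the number of full paths of user $i$, and define

$$
A_{lk}=\sum_{k'\sim l,\ k'\text{ full},\ k'\ne k}\lambda_{k'},\qquad B_l=\sum_{k'\sim l}n_{i(k')}x_{k'} .
$$

The first quantity measures the capacity on link $l$ wasted by other full paths. The second measures the room created by a slight slowdown of the users on $l$.

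*Definition 1:* A regular path $k$ is *blocked* if one of its links $l$ satisfies

$$
\frac{A_{lk}}{16}+\frac{h^2B_l}{H\sqrt P}<\lambda_k\tau_k. \tag{8}
$$

Otherwise it is *free*.

For free paths we sample and then delete in order of size, as in the alteration method of Bansal, Korula, Nagarajan and Srinivasan [7].

*Lemma 6:* If at least $L/4$ paths are free, then $S\ge h^2L/H$.

*Proof:* On each link, list the full paths in nonincreasing order of $\lambda_k$. Mark each free path independently with probability $\pi=1/64$. Delete a marked path if, on some link and for some $m\ge2$, it is the $m$th marked path and is among the first $2m-2$ in the list. The expected number of deletions caused by one link is at most

$$
\sum_{m\ge2}\binom{2m-2}{m}\pi^m\le\sum_{m\ge2}4^{m-1}\pi^m\le8\pi^2 .
$$

Some outcome therefore leaves a set $T$ of at least $\pi L/4-8\pi^2L=L/512$ paths. On each link, the $m$th member of $T$ is preceded by at least $m-1$ full paths outside $T$.

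Set $v_k=\tau_k$ on $T$ and $v_k=-1/2$ on the other full paths. Set

$$
t_i=1-\frac{h^2n_i}{H\sqrt P}\in[1/2,1].
$$

To check feasibility, fix a link $l$, and let $Y$ be the sum of $\lambda_k$ over its full paths outside $T$. If no member of $T$ uses $l$, the load does not increase.

Otherwise let $k$ be the first member of $T$ on $l$. For $m\ge2$, match the $m$th member of $T$ with the $(m-1)$th full path outside $T$. This shows that the chunk sizes of the later members sum to at most $Y$. Hence $A_{lk}\le2Y$, and the load changes by at most

$$
-\frac{h^2B_l}{H\sqrt P}+\lambda_k\tau_k+2hY-\frac Y4\ \le\ \lambda_k\tau_k-\frac{h^2B_l}{H\sqrt P}-\frac{A_{lk}}{16}\ \le\ 0,
$$

because $k$ is free.

Let $T_i$ be the set of paths of user $i$ in $T$, so that $|T_i|\le2H$. Apply Lemma 5 with

$$
j_i=\min\{|T_i|,\lfloor\sqrt P\rfloor\}\ge\frac{|T_i|\sqrt P}{4H}.
$$

Using $\log t_i\ge-2(1-t_i)$ and $\sum_in_i\le L$, we get

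$$
2S\ge\frac{L\sqrt P}{H}\Big(\frac h{24576}-2h^2\Big)\ge\frac{2h^2L}{H}.\qquad■
$$

For blocked paths we trade throughput among a sparse set of users while keeping every load fixed. The blocking links then guarantee that the chunk sizes change very little.

*Lemma 7:* If at least $L/4$ paths are blocked, then $S\ge2^{-49}L/H$.

*Proof:* For each blocked path $k$, fix a link $l(k)$ satisfying (8). By (7),

$$
A_{l(k)k}<16\lambda_k\tau_k,\qquad B_{l(k)}<3Hx_k/h. \tag{9}
$$

Mark each blocked path independently with probability $\pi=h/(16H)$. Call a user marked if it has a marked path. User $i$ is marked with probability at most $\pi n_i$.

Condition on path $k$ being marked. Another path of the same user is marked with probability at most $2H\pi=h/8$. The expected flow of the other marked users through $l(k)$ is at most $\pi B_{l(k)}\le3x_k/16$, so this flow exceeds $x_k/2$ with probability at most $3/8$. With probability at least $1/2$, neither event occurs.

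Consequently there is a set $I$ of users with

$$
|I|\ge\frac{\pi L}{8}=\frac{hL}{128H}
$$

in which each $i\in I$ has a blocked path $k_i$ such that the other users of $I$ send at most $x_{k_i}/2$ through $l(k_i)$.

Introduce variables $\sigma_i$ for $i\in I$ and $z_k$ for full paths $k$. Set all other $\sigma_i$ and $z_k$ to zero. Impose the equations

$$
\sum_{k\sim l}\big(\sigma_{i(k)}x_k+\lambda_kz_k\big)=0\quad\text{for every link }l. \tag{10}
$$

Also impose $|z_k|\le2\tau_k$ on the paths $k_i$, and $|z_k|\le1/4$ on the other full paths.

At any point of this polyhedron, choose $i\in I$ with the largest $|\sigma_i|$, and put $k=k_i$. User $i$ sends at least $x_k$ through $l(k)$. Equation (10) for that link, together with (9), gives

$$
|\sigma_i|x_k\le\frac{|\sigma_i|x_k}{2}+2\lambda_k\tau_k+\frac{A_{l(k)k}}4\le\frac{|\sigma_i|x_k}{2}+6\lambda_k\tau_k .
$$

By (7), every $\sigma_i$ therefore satisfies

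$$
|\sigma_i|\le36h/\sqrt P. \tag{11}
$$

So the polyhedron is bounded, and it contains the origin. By Lemma 4, the solution space of (10) has dimension at least $|I|-28S$. Take a vertex. At least $|I|-28S$ of its coordinates $z_k$ lie at one of their bounds.

For each of the two signs, put $t_i=1\pm\sigma_i\in[1/2,2]$ and $v_k=\pm z_k/t_{i(k)}\ge-1/2$. By (10), the rates in Lemma 5 produce the same loads as $x$.

Suppose that $\pm z_k$ is at its upper bound. Then $v_k\ge\tau_k\ge\tau_k(1)$ if $k$ is one of the $k_i$. Otherwise $v_k\ge1/8\ge\tau_k(m)$ for every $m$. If user $i$ has $a$ such paths, we may take $j_i=a$ when $a\le1$ and $j_i=a-1$ when $a\ge2$. In both cases $j_i\ge a/2$.

Adding the two resulting instances of Lemma 5 cancels the terms of first order in $\sigma$. By (11),

$$
4S\ge P\sum_{i\in I}\log(1-\sigma_i^2)+\frac h{24}(|I|-28S)\ge-2592h^2|I|+\frac h{24}(|I|-28S).
$$

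Since $2592h\le1/48$, we obtain $5S\ge h|I|/48$. Hence $S\ge h^2L/(30720H)\ge2^{-49}L/H$. ■

These lemmas lead to the main result of the section.

*Theorem 8:* For all positive integers $N$, $L$ and $p$, let $Q=\min\{N,\lceil L/\sqrt p\rceil\}$. Then

$$
\Delta-\frac{3Q}{p+\lceil L/N\rceil}\ \le\ G(N,L,p)\ \le\ \Delta-\frac{2^{-51}Q}{p+\lceil L/N\rceil}.
$$

In particular, $G(N,L,p)=L/p-\Theta(L/p^{3/2})$ whenever $N\ge L\ge\sqrt p$.

*Proof:* If fewer than $L/2$ paths are regular, Lemma 4 gives $S\ge hL/(4H)$. Otherwise Lemma 6 or Lemma 7 applies. Thus every network has $S\ge\max\{1,2^{-49}L/H\}$.

Since $H\le3\max\{L/N,\sqrt p\}$, we have $L/H\ge(Q-1)/3$. This is at least $Q/4$ when $Q\ge4$. Using $S\ge1$ for $Q<4$, we get $S\ge2^{-51}Q$, which is the upper bound.

For the lower bound, divide the $L$ links as evenly as possible among $Q$ users. User $i$ receives $k_i\ge1$ private parallel links with capacities $(p,1,\dots,1)$. By the remark after Lemma 2, the gap is $\sum_i\log(1+(k_i-1)/p)$.

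If $Q=N$, then $\Delta=\sum_i\log(1+k_i/p)$. This exceeds the gap by at most

$$
\sum_i\frac1{p+k_i-1}\le\frac{N}{\max\{p,P-2\}}\le\frac{3Q}{P}.
$$

If $Q<N$, then $L/N<L/Q\le\sqrt p$, so $k_i-1\le\sqrt p$ and $P\le2p$. From $\log(1+s)\ge s-s^2/2$, the gap is at least $(L-Q)/p-Q/(2p)$. Since $\Delta\le L/p$, it is at least $\Delta-3Q/P$.

The last statement follows from $\Delta=L\log(1+1/p)$ and $L/\sqrt p\le Q\le2L/\sqrt p$. ■

The constant $2^{-51}$ is not optimized and has no numerical use. The theorem determines the order of $\Delta-G$.

For large $p$, disjoint groups of parallel links are far from the worst case when each user has only two paths. Such groups lose at most $(L/2)\log(1+1/p)$, but sharing one link can nearly double this. Let $s=\sqrt{2/p}$ and $\theta=e^{-s}/p$. Give each of $L-1$ users a private link of capacity $\theta$ and access to a common link of capacity $(L-1)(1-\theta)$. Unit throughputs are feasible, so $\mathrm{opt}_M\ge0$.

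In a granular solution, let a user have throughput $t$ and send $y$ on the common link. The total utility is at most the sum over users of $\log t-y+1-\theta$. If the private link is unused, this term is at most $-\theta$. Otherwise $t\le p\theta=e^{-s}$ and $y\ge t-\theta$, so the term is at most

$$
1-s-e^{-s}\le-e^{-s}s^2/2=-\theta .
$$

The gap is therefore at least $(L-1)e^{-\sqrt{2/p}}/p$.

## IV. Routing Optimization with Local Traffic

The examples above contain links whose leftover capacity no user can take by a small change of rate. We now show that such links account for the whole first-order loss when the number of paths per user is bounded. The utility is logarithmic throughout this section.

A user is *local* to a link if its only path consists of that link alone. A link is *covered* if it has a local user. Let $L_0$ be the number of uncovered links. The case $L_0=0$ is the local traffic condition from the theory of bandwidth sharing [8].

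### A. Rounding with Link Prices

We use the iterative rounding of Beck and Fiala [9], with preserved sums as in Karp et al. [10], and measure the errors in units of link prices.

Let $x$ solve (1), with throughputs $r_i$ and Lagrange multipliers $q_l\ge0$. By the optimality conditions, the prices along each active path of user $i$ sum to $1/r_i$. In particular, a user local to link $l$ has rate $1/q_l$.

For an active path $k$, put $a_{lk}=q_lr_{i(k)}$ if $k\sim l$, and $a_{lk}=0$ otherwise. Then

$$
\sum_la_{lk}=1. \tag{12}
$$

*Algorithm 1 (Rounding with Link Prices):*

**Input:** An optimal solution $x$ of (1) and its prices $q$.

**Output:** A feasible granular solution.

1) For each active path, set $u_k=u_k^0=px_k/r_{i(k)}$. Let $F$ always denote the set of paths with $u_k\notin\mathbb Z$.
2) While $|F|\ge\max\{1,4L_0\}$, move $u$ in a nonzero direction supported on $F$ until another coordinate becomes an integer. Choose the direction to preserve:
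   - the sum of $u_k$ over the paths of each user;
   - $\sum_{k\sim l}r_{i(k)}u_k$ for each uncovered link $l$;
   - $\sum_ka_{lk}u_k$ for each covered link $l$ with $\sum_{k\in F}a_{lk}>4$.
3) Set $x_k'=r_{i(k)}u_k/p$ and $e_l=\frac1p\sum_ka_{lk}(u_k-u_k^0)$.
4) On each covered link $l$, change the rate of one local user to $(1-e_l)/q_l$.
5) Round each user that has a path in $F$ by Lemma 2.

We use this algorithm for $p>16$.

### B. Performance Guarantee

*Theorem 9:* If each user has at most $K$ paths and $L_0$ links are uncovered, then for logarithmic utility and every $p\ge1$,

$$
\mathrm{opt}_M-\mathrm{opt}_G\le2L_0\log\Big(1+\frac{K-1}{p}\Big)+\frac{16L}{p^2}. \tag{13}
$$

*Proof:* For $p\le16$, the claim follows from $\Delta\le L/p$. Assume $p>16$.

A user with a path in $F$ has at least two such paths, because its coordinates sum to $p$. The three families in step 2 therefore impose at most $|F|/2$, at most $|F|/4$, and, by (12), fewer than $|F|/4$ nontrivial equations. A nonzero direction exists, and every iteration shrinks $F$. When the loop ends, at most $2L_0$ users have a path in $F$.

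Each $u_k$ stays between $\lfloor u_k^0\rfloor$ and $\lceil u_k^0\rceil$. For a covered link, $\sum_ka_{lk}u_k$ is constant until $\sum_{k\in F}a_{lk}\le4$, and it changes by at most 4 afterwards. Hence $|e_l|\le4/p<1/4$.

For an uncovered link, the load is unchanged and $e_l=0$. By (12) and the preserved user sums, $\sum_le_l=0$.

Step 3 keeps every throughput and changes the load of a covered link by $e_l/q_l$. Step 4 cancels this change, so the rates are feasible. The utility lost in step 4 is

$$
-\sum_l\log(1-e_l)\le\sum_l(e_l+e_l^2)\le\frac{16L}{p^2}.
$$

Every user without a path in $F$ is now granular. Step 5 costs each of the remaining users at most $\log(1+(K-1)/p)$. ■

### C. A Matching Example

Take two parallel links with capacities $1+1/(2p)$ and $2-1/(2p)$. Give each a local user, and add a third user that may use both. All three users can have throughput 1, so $\mathrm{opt}_M\ge0$.

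In an optimal granular solution, the local users fill the links. Let the third user have throughput $t$.

- If it avoids the first link, the local user there has rate $1+1/(2p)$.
- If it uses the first link and $t\ge3/4$, that local user has rate at most $1-1/(4p)$.
- In the remaining case, $t<3/4$.

So some throughput differs from 1 by at least $1/(4p)$. The three throughputs $s_j$ sum to 3, and hence

$$
-\mathrm{opt}_G=\sum_{j=1}^3(s_j-1-\log s_j)\ge\frac1{4p}-\log\Big(1+\frac1{4p}\Big)\ge\frac1{40p^2}.
$$

Now let $L_0$ and $L$ be even. Combine $(L-L_0)/2$ copies of this network with $L_0/2$ users that each have two private links of capacities $(p,1)$. Every user has at most two paths, and the gap is at least

$$
\frac{L_0}{2}\log\Big(1+\frac1p\Big)+\frac{L-L_0}{80p^2}.
$$

For fixed $K\ge2$ and an unrestricted number of users, this matches (13) up to a constant factor.

## V. Conclusion

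We have studied the worst-case cost of split ratio granularity at the level of a whole network. For linear utility, it is attained by disjoint groups of parallel links and is given exactly by (5). For logarithmic utility with no limit on the number of paths, its distance from the bound of [3] is determined up to absolute constants for all $N$, $L$ and $p$. The sharp constant in that distance remains open.

For logarithmic utility, when every link has a local user, the loss is at most $16L/p^2$, and this order cannot be improved. In such networks, a given loss can be guaranteed with roughly the square root of the number of shares that the general bound requires.

## References

[1] M. Wang, C. W. Tan, W. Xu, and A. Tang, "Cost of not splitting in routing: Characterization and estimation," *IEEE/ACM Transactions on Networking*, vol. 19, no. 6, pp. 1849–1859, 2011.

[2] Y. Bi and A. Tang, "Refined Shapley-Folkman lemma and its application in duality gap estimation," arXiv:1610.05416, 2016.

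[3] Y. Bi and A. Tang, "Cost of not arbitrarily splitting in routing," in *IEEE ICNP*, 2017.

[4] G. Baier, E. Köhler, and M. Skutella, "The $k$-splittable flow problem," *Algorithmica*, vol. 42, pp. 231–248, 2005.

[5] K. Wang and C. W. Tan, "Quantization-induced performance degradation in segment routing: A concentration inequality analysis," arXiv:2611.32838, 2026.

[6] M. L. Balinski and H. P. Young, *Fair Representation: Meeting the Ideal of One Man, One Vote*. Yale University Press, 1982.

[7] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "Solving packing integer programs via randomized rounding with alterations," *Theory of Computing*, vol. 8, pp. 533–565, 2012.

[8] W. N. Kang, F. P. Kelly, N. H. Lee, and R. J. Williams, "State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy," *Annals of Applied Probability*, vol. 19, no. 5, pp. 1719–1780, 2009.

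[9] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, no. 1, pp. 1–8, 1981.

[10] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, vol. 2, pp. 113–129, 1987.
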